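# Ridge Mixture Estimator of High-Dimensional Precision Matrix with Arbitrary Population Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies estimation of a precision matrix under the loss $p^{-1}\|\Omega\Sigma-I\|_F^2$ when the ratio of the dimension $p$ to the sample size $N$ is bounded away from zero and infinity. The covariance matrix $\Sigma$ is any positive definite matrix. Under a variance bound for quadratic forms, we estimate the loss uniformly over decaying Lipschitz shrinkage functions, and we give an explicit mixture of ridge matrices that is asymptotically as good as every bounded Lipschitz rule. Under normality, its risk exceeds the smallest rotation-equivariant risk by $O(N^{-c})$ for a small $c>0$, uniformly in $\Sigma$. Also under normality, we find a necessary and sufficient condition for the finite-sample oracle to be attainable, and we show that the minimax regret against it is $\Delta_*\min(1,N/p)+O(N^{-c})$ with $\Delta_*\approx0.239$. The proposed estimator attains this value.

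*Key words and phrases:* Factor model, minimax regret, nonlinear shrinkage, oracle estimator, precision matrix, random matrix theory, rotation-equivariant estimators.

## 1 Introduction

A standard way to estimate a large precision matrix is to keep the eigenvectors $u_i$ of the sample covariance matrix $S$ and modify its eigenvalues. Ledoit and Péché (2011) and Ledoit and Wolf (2012) derived the modification by approximating an *oracle*, which chooses the eigenvalues with knowledge of $\Sigma$. Ito and Kubokawa (2015) carried out this program for the loss $p^{-1}\|\Omega\Sigma-I\|_F^2$, where the oracle eigenvalues are $u_i^\top\Sigma u_i/u_i^\top\Sigma^2u_i$. Their Theorem 1 gives the limiting loss of a shrinkage rule $a(S)$, and their Theorem 2 treats the linear ridge estimator $\alpha(S+\gamma I)^{-1}+\beta I$. They assume that $p/N\to y\ne1$, that the population spectral distribution converges, and that all population eigenvalues stay in a compact subset of $(0,\infty)$.

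Later work went further in several directions. Ledoit and Wolf (2021) treated many loss functions. Ding, Li and Yang (2024) and Lin and Pan (2024) proved convergence of individual oracle eigenvalues under regularity of the spectral edges, the latter with rates. Bodnar, Derumigny and Parolya (2026) approached the oracle for the present loss by polynomials of growing degree. Stark and Dörnemann (2026) obtained rates for resolvent traces and ridge tuning under fourth moments, with no limiting spectrum. In all these results $\|\Sigma\|$ is bounded. This excludes factor models with an eigenvalue of order $p$, which are common in finance.

We remove every condition on the spectrum. The estimator is a mixture of ridge matrices with complex ridge parameters,
$$\widehat\Omega=\frac1\pi\int\hat\alpha(v)\,\Im\{S-(v+i\eta)I\}^{-1}dv,$$
with weights in closed form. For $p/N$ bounded away from zero and infinity, we prove three results.

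1. Under a fourth-moment condition on quadratic forms, the loss of decaying Lipschitz rules can be estimated uniformly in $\Sigma$, and $\widehat\Omega$ competes with all bounded Lipschitz rules. The Ito–Kubokawa limit acquires an extra term when part of the trace escapes to large eigenvalues.
2. Under normality, $\widehat\Omega$ asymptotically attains the smallest rotation-equivariant risk, uniformly in $\Sigma$.
3. Under normality, the oracle can be strictly better than every equivariant estimator in the limit. We determine exactly when this happens and find the asymptotic minimax regret.

Several ingredients come from earlier work. Smoothing the empirical Stieltjes transform is used by Bun, Bouchaud and Potters (2017) and Ledoit and Wolf (2022). Our leave-one-out calculation follows Ledoit and Péché (2011), with the small-ball method of Koltchinskii and Mendelson (2015) replacing the bound on $\|\Sigma\|$. The third result is caused by normal fluctuations of sample eigenvectors along the factors. Such fluctuations are known for fixed $p$ and widely dispersed eigenvalues (Takemura and Sheena, 2005), for spiked identity matrices (Bloemendal, Knowles, Yau and Yin, 2016), and for regular bounded spectra (Ding, Li and Yang, 2024). We obtain the form needed for arbitrary $\Sigma$ by Stein's method, from an exact identity conditional on the sample eigenvalues.

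Section 2 gives the assumptions and benchmarks. Section 3 states the results, and Section 4 works out a one-factor model. Section 5 contains remarks, and the proofs are in the Appendix.

## 2 Basic Framework

### 2.1 Assumptions and preliminary results

We observe $\mathbf y_j=\Sigma^{1/2}\mathbf x_j$, $j=1,\dots,N$, where $\Sigma$ has eigenvalues $t_1\ge\dots\ge t_p>0$.

**(A1)** The ratio $y=p/N$ lies in $[1/y_0,y_0]$.

**(A2)** The $\mathbf x_j$ are i.i.d. with mean $0$ and covariance $I$, and $\mathrm{Var}(\mathbf x_1^\top A\mathbf x_1)\le\kappa\|A\|_F^2$ for every real matrix $A$.

Condition (A2) holds for independent coordinates with bounded fourth moments. *Normality* means $\mathbf x_j\sim\mathcal N_p(0,I)$. Positive constants $C,c$ depend only on $(y_0,\kappa)$, and $N\ge N_0(y_0,\kappa)$ throughout.

Let $S=N^{-1}\sum_j\mathbf y_j\mathbf y_j^\top$ have eigenvalues $\ell=(\ell_1\ge\dots\ge\ell_p)$ and eigenvector matrix $U=(u_1,\dots,u_p)$. Signs and bases of multiple eigenspaces are chosen uniformly at random. Put
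$$\tau=\frac{\operatorname{tr}\Sigma}N,\qquad\hat\tau=\frac{\operatorname{tr}S}N,\qquad b(z)=1-\frac1N\sum_{i=1}^p\frac{\ell_i}{\ell_i-z},\qquad\Theta_k(z)=\frac1N\operatorname{tr}\{\Sigma^k(S-zI)^{-1}\}.$$

The following setting is used only for comparison with earlier work.

**(L)** The coordinates of the $\mathbf x_j$ are i.i.d. from a fixed standardized law with finite fourth moment, and $p/N\to y\in(0,\infty)\setminus\{1\}$. The spectral distribution of $\Sigma$ converges weakly to a law $H$ supported on finitely many compact intervals in $(0,\infty)$.

Under (L), the spectral distribution of $S$ converges almost surely to a law $F$ determined by $(y,H)$ (Silverstein, 1995). Hence $b(z)$ has a limit $b_\infty(z)$ for $\Im z>0$. The functions $\delta$ of Ledoit and Péché (2011) and $\phi$ of Ito and Kubokawa (2015) are characterized by
$$y\int\frac{\delta\,dF}{x-z}=\frac1{b_\infty}-1,\qquad y\int\frac{\phi\,dF}{x-z}=\frac1{b_\infty}\Big\{y\int t\,dH+z\Big(\frac1{b_\infty}-1\Big)\Big\}.\tag{2.1}$$

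### 2.2 The loss and two benchmarks

Let $L(\Omega)=p^{-1}\|\Omega\Sigma-I\|_F^2$ and $R(\Sigma,\Omega)=EL(\Omega)$. With $d_i=u_i^\top\Sigma u_i$ and $f_i=u_i^\top\Sigma^2u_i\ge d_i^2$,
$$L(a(S))=\frac1p\sum_{i=1}^p\{a(\ell_i)^2f_i-2a(\ell_i)d_i+1\}.\tag{2.2}$$
An estimator is rotation-equivariant if replacing each $\mathbf y_j$ by $O\mathbf y_j$, with $O$ orthogonal, changes $\Omega$ to $O\Omega O^\top$. Define
$$R^*(\Sigma)=\inf_{\Omega\text{ equivariant}}R(\Sigma,\Omega),\qquad R^{or}(\Sigma)=E\min_aL(a(S)).$$
The first benchmark allows knowledge of all population eigenvalues. The second is the risk of the oracle, the minimum being over all real functions $a$.

## 3 Shrinkage Estimation for an Arbitrary Covariance Matrix

### 3.1 Ridge mixture estimator

We estimate $\Theta_1$ and $\Theta_2$ by
$$\widehat\Theta_1(z)=\frac1{b(z)}-1,\qquad\widehat\Theta_2(z)=\frac{\hat\tau+z\widehat\Theta_1(z)}{b(z)}.$$
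Let $\mathcal E=\{\tau/2\le\hat\tau\le2\tau\}$. By (A2) and Chebyshev's inequality, $P(\mathcal E^c)\le C/N$. Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Proposition 1.** *Assume (A1) and (A2), and scale $\Sigma$ so that $\tau=1$. For $z\notin[0,\infty)$, let $\Lambda=(1+|z|)/\min\{1,\operatorname{dist}(z,[0,\infty))\}$. Then, for $k=1,2$,*
$$\|b(1+\Theta_1)-1\|_2\le C\Lambda^4N^{-1/2},\qquad E\big[1_{\mathcal E}|\Theta_k-\widehat\Theta_k|\big]\le C\Lambda^6N^{-1/2}.$$

The random traces in Theorem 2 of Ito and Kubokawa are multiples of $\Theta_1(-\gamma)$, $\Theta_2(-\gamma)$ and $\Theta_2'(-\gamma)$. By Cauchy's formula, all three are estimated with error $O_P(N^{-1/2})$. This holds uniformly over $\Sigma$ with $\tau=1$ and over $\gamma$ in compact subsets of $(0,\infty)$.

Set $\eta=\hat\tau N^{-1/40}$ and $\omega=\hat\tau N^{1/40}$, and let $\widehat D_k(v)=\pi^{-1}\Im\widehat\Theta_k(v+i\eta)$. Define the loss estimate
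$$\widehat L(a)=1+\frac1y\int_{-\omega}^{\omega}\{a(|v|)^2\widehat D_2(v)-2a(|v|)\widehat D_1(v)\}\,dv$$
and the *ridge mixture estimator*
$$\widehat\Omega=\frac\eta\pi\int_{-\omega}^{\omega}\hat\alpha(v)\{(S-vI)^2+\eta^2I\}^{-1}dv,\qquad\hat\alpha=\frac{\widehat D_1}{\max(\widehat D_2,\eta\widehat D_1)}.\tag{3.1}$$
Put $\widehat\Omega=0$ if $S=0$. Otherwise $\widehat D_1>0$ by Appendix A.1, so $\widehat\Omega$ is positive definite.

Let $\mathcal A_B$ be the class of functions on $[0,\infty)$ that are bounded by $B/\tau$ in absolute value and have Lipschitz constant at most $B/\tau^2$.

**Theorem 1.** *Assume (A1) and (A2). For every $\Sigma$ there is a random variable $\varepsilon_N\ge0$ with $E\varepsilon_N\le CN^{-1/480}$ such that, on $\mathcal E$, the following hold simultaneously for all $B\ge1$ and $a\in\mathcal A_B$.*

(i) *If $|a(x)|\le B/(x+\tau)$ for all $x$, then $|L(a(S))-\widehat L(a)|\le B^2\varepsilon_N$.*

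(ii) $L(\widehat\Omega)\le L(a(S))+B^2\varepsilon_N$.

The competitor in (ii) may depend on both the data and $\Sigma$. In particular, it may be the best linear ridge rule in $\mathcal A_B$.

**Corollary 1.** *Assume (L) and $p^{-1}\operatorname{tr}\Sigma\to\int t\,dH+t_\infty<\infty$. For every Lipschitz function $a$ with $a(x)=O(1/x)$ at infinity,*
$$L(a(S))\to1+\int\{a^2(\phi+yt_\infty\delta)-2a\delta\}\,dF\quad\text{in probability}.$$

For $t_\infty=0$ this is the limit of Ito and Kubokawa. A single eigenvalue of order $p$ leaves $H$ and $F$ unchanged but makes $t_\infty$ positive.

### 3.2 Optimality among rotation-equivariant estimators

For normal data, the restriction to Lipschitz competitors can be dropped.

**Theorem 2.** *Under (A1) and normality,*
$$\sup_{\Sigma\succ0}\{R(\Sigma,\widehat\Omega)-R^*(\Sigma)\}\le CN^{-c}.$$

The case $p=N$ is included, as are any number of factors of any strength and arbitrarily small eigenvalues.

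### 3.3 Distance from the oracle

With $\zeta\sim\mathcal N(0,1)$, define
$$\chi(\Sigma)=\frac{t_1}{\operatorname{tr}\Sigma}\cdot\frac1p\sum_{k=1}^p\frac{t_k}{t_k+\tau},\qquad\Delta_*=\max_{s>0}\Big\{E\frac1{1+s\zeta^2}-\frac1{1+s}\Big\}.$$
Numerically, $\Delta_*\approx0.239$, attained near $s=4.7$.

**Theorem 3.** *Assume (A1) and normality.*

(i) *For every $\Sigma$,*
$$c\,\chi(\Sigma)^4-CN^{-c}\le R^*(\Sigma)-R^{or}(\Sigma)\le C\chi(\Sigma)^{1/14}+CN^{-c}.$$

(ii) *Given a sequence $\Sigma_N$, there are estimators whose risk exceeds $R^{or}$ by $o(1)$, uniformly over the rotations $O\Sigma_NO^\top$, if and only if $\chi(\Sigma_N)\to0$. In that case $\widehat\Omega$ is such an estimator.*

(iii) *With the infimum over all estimators,*
$$\inf_\Omega\sup_{\Sigma\succ0}\{R(\Sigma,\Omega)-R^{or}(\Sigma)\}=\Delta_*\min(1,N/p)+O(N^{-c}),$$
*and $\widehat\Omega$ attains this value up to $O(N^{-c})$.*

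Thus the oracle is out of reach when one eigenvalue carries a fixed share of the trace and a fixed fraction of the eigenvalues are at least of the order of their average.

## 4 Illustrative Example

Assume (A1) and normality, and let $\Sigma=\operatorname{diag}(sN,1,\dots,1)$ with $s>0$ fixed. Here $H$ is a point mass, so the bounded-spectrum formula would give optimal limiting loss zero. Appendix A.5 shows that, with constants depending also on $s$,
$$R^*=\frac s{1+s}+O(N^{-c}),\qquad R^*-R^{or}=\min\Big(1,\frac Np\Big)\Big\{E\frac1{1+s\zeta^2}-\frac1{1+s}\Big\}+O(N^{-c}).\tag{4.1}$$
For most $i$, $d_i$ is close to $1$, while $f_i$ behaves like $1+s\zeta^2$ even after conditioning on $\ell$. The oracle uses the realized $f_i$, whereas an equivariant estimator can use only its conditional mean.

Table 1: Limits given by (4.1) for $p\le N$

| $s$ | 0.25 | 1 | 4 | 25 |
|---|---|---|---|---|
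| $R^*$ and the risk of $\widehat\Omega$ | 0.200 | 0.500 | 0.800 | 0.962 |
| $R^{or}$ | 0.157 | 0.344 | 0.562 | 0.785 |

## 5 Concluding Remarks

For normal data in the proportional regime, the best equivariant risk under this loss is attainable with no assumption on $\Sigma$, while the oracle risk need not be. A gap from the oracle in a factor model therefore does not by itself show that an estimator is inefficient.

Ito and Kubokawa asked about the terms $u_i^\top\Sigma u_j$ with $i\ne j$. Under normality, Lemma 2 below gives an exact formula for their second moments:
$$N(\ell_j-\ell_i)\,E[(u_i^\top\Sigma u_j)^2\mid\ell]=E[d_if_j-f_id_j\mid\ell].\tag{5.1}$$

Our exponents are very small and the bandwidth is not optimized. The bounds should be read as uniform asymptotic statements, in mean or in probability, rather than as guidance for moderate samples. Sharp rates, and versions of Theorems 2 and 3 without normality, are not obtained here.

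## A Appendix

By scale equivariance we take $\tau=1$, so that $\operatorname{tr}\Sigma=N$ and $\|\Sigma\|\le N$.

### A.1 Proof of Proposition 1

Let $S_j=S-\mathbf y_j\mathbf y_j^\top/N$. Let $\Gamma$ be the smallest number $\ge1$ such that $\Sigma\preceq\Gamma(S_j+I)$ for all $j$. Then also $\Sigma\preceq\Gamma(S+I)$, so
$$d_i\le\Gamma(1+\ell_i),\qquad\Theta_2(-1)=\frac1N\sum_i\frac{f_i}{1+\ell_i}\le\Gamma.\tag{A.1}$$

**Lemma 1.** *We have $P(\Gamma>C)\le e^{-cN}$ and $\Gamma\le N$. Hence each fixed moment of $\Gamma$ is bounded.*

*Proof.* Let $\varphi(x)=\min(x^2,1)$. If $v^\top\Sigma v=1$, then $E(v^\top\mathbf y_1)^4\le\kappa+1$, and the Paley–Zygmund inequality gives $E\varphi(v^\top\mathbf y_1)\ge c_1>0$. Let $V=\{v:v^\top\Sigma v=1,\ |v|\le c_1/16\}$. Symmetrization with random signs $\sigma_j$ and contraction give
$$E\sup_{v\in V}\Big\{E\varphi(v^\top\mathbf y_1)-\frac1N\sum_j\varphi(v^\top\mathbf y_j)\Big\}\le\frac{c_1}4E\Big|\frac1N\sum_j\sigma_j\mathbf y_j\Big|\le\frac{c_1}4.$$
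By the bounded differences inequality, the empirical mean is at least $c_1/2$ throughout $V$ with probability at least $1-e^{-cN}$. On that event, $v^\top S_jv\ge c_1/2-1/N$ for all $j$ and $v\in V$. Any other $v$ with $v^\top\Sigma v=1$ has $|v|>c_1/16$. This proves the first claim, and $\|\Sigma\|\le N$ gives the second. □

Put
$$W_j=\Sigma^{1/2}(S_j-zI)^{-1}\Sigma^{1/2},\qquad q_j=\mathbf x_j^\top W_j\mathbf x_j/N,\qquad q_j'=\mathbf x_j^\top W_j\Sigma\mathbf x_j/N,$$
and let $\Theta_{k,j}$ be $\Theta_k$ computed from $S_j$. We have $\|W_j\|\le2\Lambda\Gamma$. Also $|1+q_j|^{-1}\le\Lambda$, because $\Re q_j\ge0$ when $\Re z\le0$, and $|\Im\{z(1+q_j)\}|\ge|\Im z|$ always.

By (A2), $\|\mathbf x_1^\top A\mathbf x_1\|_2$ is at most $C$ times the trace norm of $A$. Hence $\|q_j'\|_2\le C\Lambda$, and the Sherman–Morrison formula gives
$$\|\Theta_k-\Theta_{k,j}\|_2=\Big\|\frac{\mathbf x_j^\top W_j\Sigma^{k-1}W_j\mathbf x_j}{N^2(1+q_j)}\Big\|_2\le\frac{C\Lambda^3}N,\qquad k=1,2.$$
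The Efron–Stein inequality now yields $\|\Theta_k-E\Theta_k\|_2\le C\Lambda^3N^{-1/2}$. Condition (A2) yields $\|q_j-\Theta_{1,j}\|_2\le C\Lambda N^{-1/2}$.

The Sherman–Morrison formula also gives
$$b=\frac1N\sum_j\frac1{1+q_j},\qquad1+z\Theta_1=\frac1N\sum_j\frac{q_j'}{1+q_j}.$$
The first identity implies $b(1+\Theta_1)-1=N^{-1}\sum_j(\Theta_1-q_j)/(1+q_j)$, which proves the first assertion. With $\mu=E\Theta_1$, the second implies
$$|(1+\mu)(1+z\mu)-E\Theta_{2,1}|=\Big|E\frac{q_1'(\mu-q_1)}{1+q_1}\Big|\le C\Lambda^5N^{-1/2}.\tag{A.2}$$

Let $D_\ell=\operatorname{diag}(\ell)$ and $v=(\sqrt{\ell_i/N})_i$. Then $\widehat\Theta_1=v^\top(D_\ell-vv^\top-zI)^{-1}v$. Since at most $N$ of the $\ell_i$ are positive, $D_\ell-vv^\top\succeq0$. So $\widehat\Theta_1$ is the Stieltjes transform of a measure on $[0,\infty)$ of mass $\hat\tau$, while $\Theta_1$ is that of a measure of mass $1$.

On $\mathcal E$, the quantities $1/b$, $z\widehat\Theta_1$, $\mu$ and $z\mu$ are therefore $O(\Lambda)$. Dividing the first assertion by $b$ gives $E[1_{\mathcal E}|\Theta_1-\widehat\Theta_1|]\le C\Lambda^5N^{-1/2}$. Finally,
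$$\widehat\Theta_2-(1+\mu)(1+z\mu)=(\widehat\Theta_1-\mu)\{\hat\tau+z\widehat\Theta_1+z(1+\mu)\}+(1+\mu)(\hat\tau-1).$$
Together with (A.2) and $\|\hat\tau-1\|_2\le CN^{-1/2}$, this proves the case $k=2$. □

### A.2 Proofs of Theorem 1 and Corollary 1

Work on $\mathcal E$, and put $\eta_0=N^{-1/40}$. Let $k_\eta(x)=\eta/\{\pi(x^2+\eta^2)\}$ and $D_k(v)=\pi^{-1}\Im\Theta_k(v+i\eta)$. Thus $D_1(v)=N^{-1}\sum_id_ik_\eta(\ell_i-v)$, and $D_2$ is the same sum with $f_i$ in place of $d_i$. Define
$$\Upsilon=1_{\mathcal E}\max_k\sup_{|v|\le\omega}|D_k(v)-\widehat D_k(v)|.$$
Apply Cauchy's formula on the boundary of $\{|\Re z|\le3/\eta_0,\ \eta_0/4\le\Im z\le3\eta_0\}$, where $\Lambda\le C\eta_0^{-2}$. Proposition 1 gives $E\Upsilon\le C\eta_0^{-14}N^{-1/2}=C\eta_0^6$.

*Part (i).* Extend $a$ evenly to $\mathbb R$. Since $\int k_\eta(x)\min(1,|x|)dx\le C\eta^{1/2}$,
$$|k_\eta*(a^k1_{[-\omega,\omega]})-a^k|\le CB^2\eta_0^{1/2},\qquad k=1,2.$$
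For $k=2$, the left side at $x\ge0$ is also at most $CB^2(1+x)^{-2}$, because $a^2\le\pi B^2k_1$ and $k_\eta*k_1=k_{1+\eta}$. It is therefore at most $CB^2\eta_0^{1/4}/(1+x)$. From (2.2), (A.1) and $\sum_id_i=N$,
$$|L(a(S))-\widehat L(a)|\le CB^2(\Gamma\eta_0^{1/4}+\Upsilon/\eta_0).\tag{A.3}$$

*Part (ii).* We have $\widehat\Omega=\hat a(S)$ with $\hat a=k_\eta*(\hat\alpha1_{[-\omega,\omega]})$. Jensen's inequality gives
$$L(\widehat\Omega)\le1+\frac1y\int_{-\omega}^\omega(\hat\alpha^2D_2-2\hat\alpha D_1)\,dv.$$
At each $v$, $\hat\alpha$ minimizes $\alpha^2\widehat D_2-2\alpha\widehat D_1$ over $[0,1/\eta]$. Hence
$$L(\widehat\Omega)\le\widehat L(\tilde a)+C\eta_0^{-3}\Upsilon\qquad\text{whenever }0\le\tilde a\le1/\eta.\tag{A.4}$$

If $B\le1/\eta$, take $\tilde a(x)=a(x)_+\min\{1,(2-x/x_0)_+\}$ with $x_0=\eta_0^{-1/12}$. Each summand of (2.2) is a nonnegative convex function of $a(\ell_i)$, equal to $1$ at zero and larger than $1$ at negative values. At most $2N/x_0$ eigenvalues exceed $x_0$. Thus $L(\tilde a(S))\le L(a(S))+C/x_0$. Moreover, (A.3) applies to $\tilde a$ with $3Bx_0$ in place of $B$.

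If $B>1/\eta$, take $\tilde a=0$ and note that $\widehat L(0)=1\le B^2\eta_0^{1/12}$. Both parts follow with $\varepsilon_N=C(\Gamma\eta_0^{1/12}+\eta_0^{-3}\Upsilon)$. □

*Proof of Corollary 1.* Return to the original scale, in which $\tau\to y(\int t\,dH+t_\infty)$. By Proposition 1 and (2.1), $\Im\Theta_1$ and $\Im\Theta_2$ converge in probability to the imaginary parts of the Stieltjes transforms of $y\delta\,dF$ and $y(\phi+yt_\infty\delta)\,dF$. Along almost surely convergent subsequences, the measures with masses $d_i/N$ and $f_i/N$ at $\ell_i$ therefore converge vaguely to these limits. By (A.1) and $a(x)=O(1/x)$, the terms $a(\ell_i)^2f_i/p$ and $a(\ell_i)d_i/p$ with $\ell_i>x_0$ have total expected absolute value $O(1/x_0)$. Let $x_0\to\infty$ in (2.2). □

### A.3 Eigenvectors conditional on the eigenvalues

From now on the data are normal, and we may take $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$. Put $\theta_k=t_k/N$, so that $\sum_k\theta_k=1$. A bar, or $\bar E$, denotes conditional expectation given $\ell$. Let $A=U^\top\Sigma U$, and write $A^{ij}$ for the entries of $A^{-1}$.

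When $\Sigma=I$, $U$ is Haar distributed and independent of $\ell$. The normal likelihood ratio then shows that in general $U$ has conditional density proportional to
$$e^{-\mathcal H},\qquad\mathcal H=\tfrac N2\operatorname{tr}(A^{-1}D_\ell),\tag{A.5}$$
with respect to Haar measure.

Let $K=\mathbf e_j\mathbf e_i^\top-\mathbf e_i\mathbf e_j^\top$. Denote by $\partial_{ij}$ and $\mathcal D_{ij}$ the derivatives along the vector fields $\dot U=UK$ and $\dot U=UAKA$.

**Lemma 2.** *For every smooth function $G$ of $U$,*
$$\bar E[\partial_{ij}G]=N(\ell_i-\ell_j)\bar E[A^{ij}G],\qquad\bar E[\mathcal D_{ij}G]=N(\ell_j-\ell_i)\bar E[A_{ij}G].$$

*Proof.* Along $\dot U=UZ$ with $Z$ skew-symmetric, $\dot A=[A,Z]=AZ-ZA$ and
$$\dot{\mathcal H}=\tfrac N2\operatorname{tr}\{Z(D_\ell A^{-1}-A^{-1}D_\ell)\}.$$
This equals $N(\ell_i-\ell_j)A^{ij}$ for $Z=K$ and $N(\ell_j-\ell_i)A_{ij}$ for $Z=AKA$. By integration by parts, it remains to check that both fields have divergence zero.

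The first field generates right translations, which preserve Haar measure. The divergence of the second is the trace, on skew-symmetric matrices, of $Z\mapsto[A,Z]KA+AK[A,Z]$. A term $Z\mapsto PZQ$ contributes $\{\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}(PQ^\top)\}/2$ to this trace. All four contributions vanish, because $\operatorname{tr}(KA)=\operatorname{tr}(KA^2)=0$. □

Since $\mathcal D_{ij}A=A^2KA-AKA^2$, taking $G=A_{ij}$ proves (5.1).

Fix $i$ and write
$$d=d_i,\qquad\xi=\Sigma u_i/\sqrt d,\qquad r=r_i=|\xi|^2=f_i/d_i,\qquad\Pi=\Sigma-\xi\xi^\top.$$
Let $h=(S+\gamma I)^{-1}$ with $\gamma\ge1$, and $W=\Sigma^{1/2}h\Sigma^{1/2}$. From $\mathcal D_{ij}U=\Sigma(u_ju_i^\top-u_iu_j^\top)\Sigma U$ we obtain, for all $j$,
$$\mathcal D_{ij}u_i=d\,\Pi u_j,\quad\mathcal D_{ij}u_j=A_{ij}\Sigma u_j-d_j\Sigma u_i,\quad\mathcal D_{ij}d=2d^{3/2}\xi^\top\Pi u_j,\quad\mathcal D_{ij}\xi=\sqrt d\,\Pi^2u_j.$$
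Apply Lemma 2 to $G=d^{m-1/2}\psi(\xi)u_j$, where $m\in\{0,1\}$ and $\psi$ is smooth. Dividing by $\ell_j+\gamma$ and summing over $j$ gives the vector identity
$$\bar E[d^m\psi(\xi)\,w_m]=\frac1N\bar E[d^mh\Pi^2\nabla\psi(\xi)],\tag{A.6}$$
where
$$w_m=\xi-(\ell_i+\gamma)h\xi+\frac1N\{\operatorname{tr}(\Sigma h)\xi-\Sigma h\xi+(1-2m)h\Pi\xi\}.$$

We shall use the decomposition
$$h\Pi^2=h\Sigma^2-(h\Pi\xi)\xi^\top-(h\xi)\xi^\top\Sigma,\qquad\frac1N(h\Sigma^2)_{kl}=\theta_k\Big(\frac{t_l}{t_k}\Big)^{3/2}W_{kl}.\tag{A.7}$$
The vector $\Sigma^{-1/2}\xi$ has length one, so $\Sigma^{-1/2}\Pi\Sigma^{-1/2}$ is a projection. Also $\|W\|\le\Gamma$ and $\|h\Sigma^{1/2}\|\le\Gamma$. Therefore $r\le N$, $\operatorname{tr}(\Sigma h)\le N/\gamma$, and
$$|h\xi|,\ |\Sigma^{1/2}h\xi|\le\Gamma,\qquad|\Sigma h\xi|\le\Gamma\sqrt N,\qquad|h\Pi\xi|,\ |\Sigma^{1/2}h\Pi\xi|\le\Gamma\sqrt{Nr}.\tag{A.8}$$

Fix the parameters
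$$M=N^{10^{-6}},\qquad\gamma_0=M^{12},\qquad T=M^{48},\qquad\epsilon=M^{-800}.$$
Let $X$ have rows $\mathbf x_j^\top$. Let $\mathcal G$ be the event that $\mathcal E$ holds, $\Gamma\le C$, $\|X\|^2\le CN$, and
$$\|(\Sigma+\gamma_0I)^{-1/2}(S-\Sigma)(\Sigma+\gamma_0I)^{-1/2}\|\le C\gamma_0^{-1/2}.\tag{A.9}$$
Koltchinskii and Lounici (2017) proved a bound that implies the following. If a normal covariance matrix has norm at most $1$ and trace at most $x\in[1,N]$, then its sample version is within $C\sqrt{x/N}$ of it in operator norm with probability at least $1-e^{-x}$. Use this with $x=N/\gamma_0$, together with Lemma 1 and the usual tail bounds for $\|X\|$ and chi-square variables. This gives $P(\mathcal G^c)\le e^{-\sqrt N}$.

Call $\ell$ *regular* if $P(\mathcal G^c\mid\ell)\le N^{-20}$. Irregular $\ell$ have probability at most $N^{-20}$, and regular $\ell$ satisfy $\mathcal E$. For regular $\ell$, the random coefficients in the next two proofs are always $O(N^5)$. Their contributions from $\mathcal G^c$ are absorbed in the stated bounds.

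**Lemma 3.** *For regular $\ell$ and $x>0$,*
$$\bar r_i\le C(1+\ell_i),\qquad P(r_i\le x\mid\ell)\le C(1+\ell_i)(\sqrt x+N^{-1/2}).$$

*Proof.* Take $\gamma=1$ and $m=0$. Using $\psi=\xi_k$ in coordinate $k$ of (A.6) and summing over $k$,
$$\bar E[\xi^\top w_0]=N^{-1}\bar E\operatorname{tr}(h\Pi^2)\le\bar\Gamma.$$
On the other hand,
$$\xi^\top w_0=r-(\ell_i+1)\xi^\top h\xi+r\operatorname{tr}(\Pi h)/N\ge r-(\ell_i+1)\Gamma.$$
This proves the first bound.

Next use $\psi_k=s\sqrt{\theta_k}\tanh\{\xi_k/(s\sqrt{\theta_k})\}$ in coordinate $k$, with $s>0$, and sum again. We have $\sum_k\psi_k^2\le s^2$ and $0\le\psi_k'\le1$. By (A.7), (A.8) and the first bound,
$$\bar E\sum_k\theta_kW_{kk}\psi_k'\le s\bar E|w_0|+N^{-1/2}\bar E[\Gamma(r+\sqrt r)]\le C(1+\ell_i)(s+N^{-1/2}).$$
The sum on the left is nonnegative. It is also at least $\Theta_2(-1)-\Gamma r/s^2$, because $1-\psi_k'\le\xi_k^2/(s^2\theta_k)$. By Cauchy–Schwarz,
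$$\Theta_2(-1)\ge\frac{(\operatorname{tr}\Sigma)^2}{N\operatorname{tr}(S+I)}\ge\frac1{2+y_0}.$$
If $s$ is a sufficiently large multiple of $\sqrt x$, the sum thus exceeds a positive constant on $\mathcal G\cap\{r\le x\}$. The second bound follows. □

Let $J=\{k:t_k>T\}$, and let $\Sigma_\circ$ be $\Sigma$ with these eigenvalues replaced by zero. With independent standard normal variables $\zeta_k$, define
$$d_i^\circ=u_i^\top\Sigma_\circ u_i,\quad f_i^\circ=u_i^\top\Sigma_\circ^2u_i,\quad Q_i=\sum_{k\in J}\xi_k^2,\quad Z=\sum_{k\in J}\theta_k\zeta_k^2,\quad\theta=EZ\le1.$$
Then $f_i=f_i^\circ+d_iQ_i$ and $0\le d_i-d_i^\circ\le f_i/T$.

**Lemma 4.** *For regular $\ell$, $\ell_i\le2M$ and $s\ge0$,*
$$|\bar f_i-\bar f_i^\circ-\theta\bar d_i|\le CM^{-4},\qquad|\bar Ee^{-sQ_i}-Ee^{-sZ}|\le CM^{-5}s(1+\sqrt s).$$

*Proof.* Take $\gamma=\gamma_0$. By (A.9) and $T=\gamma_0^4$, the $J\times J$ block of $W$ satisfies $\|W_{JJ}-I\|\le C\gamma_0^{-1/2}$ on $\mathcal G$. Put
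$$v_k=|(w_m-\xi)_k|+2|(h\Pi\xi)_k|/N+2|(h\xi)_k|.$$
For any vector $x$, its restriction to $J$ has length at most $T^{-1/2}|\Sigma^{1/2}x|$. So (A.8) gives $(\sum_{k\in J}v_k^2)^{1/2}\le C(1+\sqrt r)/\gamma_0$ on $\mathcal G$.

Fix $k\in J$ and $0\le\sigma\le s$, and take
$$\psi=\xi_ke^{-q},\qquad q=\sigma\xi_k^2+s\sum_{l\in J,\ l>k}\xi_l^2.$$
Then $|\nabla\psi|\le1+\sqrt{sr}$, $|\xi^\top\nabla\psi|\le2|\xi_k|$ and $|\xi^\top\Sigma\nabla\psi|\le2N|\xi_k|$. The gradient is supported on indices $l\in J$ with $t_l\le t_k$, so the ratios in (A.7) are at most one. Coordinate $k$ of (A.6) gives
$$\big|\bar E\big[d^m\{\xi_k^2-\theta_k(1-2\sigma\xi_k^2)\}e^{-q}\big]\big|\le\mathrm{err}_k,$$
where
$$\mathrm{err}_k=\bar E\big[d^m\{|\xi_k|v_k+\theta_k\|W_{JJ}-I\|(1+\sqrt{sr})\}\big].$$
These errors do not depend on $\sigma$. By (A.1) and Lemma 3,
$$\sum_{k\in J}\mathrm{err}_k\le CM^{m+1}\gamma_0^{-1/2}(1+\sqrt s).$$
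Taking $m=1$ and $s=0$ proves the first assertion.

For $m=0$, the bound says that the derivative in $\sigma$ of $(1+2\sigma\theta_k)^{1/2}\bar Ee^{-q}$ is at most $\mathrm{err}_k$ in absolute value. With $F_k=\bar E\exp(-s\sum_{l\in J,\,l\ge k}\xi_l^2)$, integration gives
$$|F_k-(1+2s\theta_k)^{-1/2}F_{k+1}|\le s\,\mathrm{err}_k.$$
Telescoping proves the second assertion, since $Ee^{-sZ}=\prod_{k\in J}(1+2s\theta_k)^{-1/2}$. □

We next show that $d_i$ and $f_i^\circ$ are nearly constant on short spectral windows. Let $\pi_n(x)=(1-|x/\epsilon-n|)_+$ for $0\le n\le\lceil M/\epsilon\rceil$. These functions sum to $1$ on $[0,M]$, sum to at most $1$ elsewhere, and vanish beyond $2M$. Put $\pi_{ni}=\pi_n(\ell_i)$ and $s_n=\sum_i\pi_{ni}$. For random variables $x_1,\dots,x_p$, define
$$[x]_n=\frac1{s_n}\sum_i\pi_{ni}\bar x_i,\qquad\mathcal V(x)=\frac1pE\sum_{n,i}\pi_{ni}|x_i-[x]_n|,$$
with $[x]_n=0$ for empty windows.

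**Lemma 5.** *We have $\mathcal V(d)+\mathcal V(f^\circ)\le CM^{-4}$. Moreover, with $\epsilon_0=3\sqrt\epsilon$,*
$$\frac1NE\sum_{0<\ell_i\le\epsilon_0}d_i\le C\epsilon^{1/4}.\tag{A.10}$$

*Proof.* Let $m_1=N^{-1}\#\{i:0<\ell_i\le\epsilon_0\}$ and $m_2=N^{-1}\sum_{\ell_i\le\epsilon_0}d_i$. Since at most $N$ eigenvalues are positive, $b(-\epsilon_0)\ge m_1/2$. Also $\Theta_1(-\epsilon_0)\ge m_2/(2\epsilon_0)$. Proposition 1 therefore gives
$$E\min(m_1,m_2)^2\le4\epsilon_0E[b(-\epsilon_0)\Theta_1(-\epsilon_0)]\le C\epsilon_0.\tag{A.11}$$
By (A.1), the normalized sum in (A.10) is at most $2\Gamma\min(m_1,m_2)$. This proves (A.10).

Now let $\Xi=(\Sigma_\circ/T)^k$ with $k=1$ or $2$, so that $0\preceq\Xi\preceq I$ and $\Xi\preceq\Sigma$. Write $x_{ij}=u_i^\top\Xi u_j$ and $x_i=x_{ii}$. The first identity of Lemma 2 with $G=A^{ij}$ gives
$$N(\ell_i-\ell_j)\bar E(A^{ij})^2=\bar A^{jj}-\bar A^{ii}.$$
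In particular, $\bar A^{ii}$ is monotone in $\ell_i$. For $G=x_{ij}(x_j-x_i)$ we have $\partial_{ij}G=(x_i-x_j)^2-4x_{ij}^2$. The same identity and Cauchy–Schwarz then give
$$\bar E(x_i-x_j)^2\le4\bar Ex_{ij}^2+\{N|\ell_i-\ell_j|\,|\bar A^{ii}-\bar A^{jj}|\,\bar Ex_{ij}^2\}^{1/2}.\tag{A.12}$$
The weighted sum of squares of the $x_i$ about their mean in window $n$ is
$$V_n=\frac1{2s_n}\sum_{i,j}\pi_{ni}\pi_{nj}(x_i-x_j)^2.$$

First consider windows with $n\epsilon\ge2\sqrt\epsilon$. Let $o_n$ be the oscillation of $\bar A^{ii}$ over $\{i:\pi_{ni}>0\}$. Since $\sum_jx_{ij}^2\le1$, (A.12) gives $\bar V_n\le2+(N\epsilon o_ns_n)^{1/2}$. From $\ell_iu_iu_i^\top\preceq S$ we have $\ell_iA^{ii}\le\|X\|^2/N$. Monotonicity thus implies $\sum_no_n\le2\epsilon^{-1/2}\bar E\|X\|^2/N$. As $\sum_ns_n\le p$, these windows contribute at most $C(M/\epsilon+N\epsilon^{1/4})$ to $E\sum_nV_n$.

The other windows lie below $\epsilon_0$. By (A.12), pairs with $\ell_i=\ell_j=0$ contribute at most $2$ in expectation. The remaining pairs contribute at most $Nm_1$, since $|x_i-x_j|\le1$. They also contribute at most $Nm_2$, since $V_n\le\sum_i\pi_{ni}x_i^2\le\sum_i\pi_{ni}d_i$. By (A.11), the total over all windows is $E\sum_nV_n\le CN\epsilon^{1/4}$.

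Centering at $[x]_n$ instead of the window mean adds at most $|\operatorname{tr}\Xi\pi_n(S)-\bar E\operatorname{tr}\Xi\pi_n(S)|$. The function $x\mapsto\pi_n(x^2)$ is $C\sqrt M/\epsilon$-Lipschitz, and it has the same constant on symmetric matrices in Frobenius norm. Apply it to the symmetric dilation of $X\Sigma^{1/2}/\sqrt N$. Since $\|\Sigma\|\le N$ and $\|\Xi\|_F\le\sqrt p$, the map $X\mapsto\operatorname{tr}\Xi\pi_n(S)$ is $C\sqrt{NM}/\epsilon$-Lipschitz. By the Gaussian Poincaré inequality, the added terms have total expectation at most $C\sqrt NM^{3/2}\epsilon^{-2}\le CN\epsilon^{1/4}$.

Hence $\mathcal V(x)\le C\epsilon^{1/8}$, and $\mathcal V(d^\circ)+\mathcal V(f^\circ)\le CT^2\epsilon^{1/8}=CM^{-4}$. Finally, $d_i-d_i^\circ\le f_i/T$ and (A.1) give $\mathcal V(d-d^\circ)\le CM/T$. □

### A.4 Proof of Theorem 2

We first identify $R^*$ by the classical Haar-prior argument; see Yekutieli, Xiang, Wallin and Bogdan (2026) for a recent account. Let the covariance matrix be $O\Sigma O^\top$ with $O$ Haar distributed. The posterior law of $O^\top U$ is (A.5). By sign symmetry, $\bar EA$ and $\bar EA^2$ are diagonal. The Bayes rule is therefore $U\operatorname{diag}(\bar d_i/\bar f_i)U^\top$.

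This rule is equivariant, and every equivariant rule has constant risk over rotations of $\Sigma$. Consequently the Bayes risk is $R^*$, and
$$\sup_OR(O\Sigma O^\top,\Omega)\ge R^*(\Sigma)\quad\text{for every estimator }\Omega.\tag{A.13}$$

Put $g_\lambda(d,f)=d^2/(f+\lambda d)$. Let $(\tilde d_i,\tilde f_i)$ equal $(d_i,f_i)$ if $\ell_i>0$, and equal the average of these pairs over the null indices otherwise. The positive eigenvalues are almost surely distinct, so
$$1-R^*=\frac1pE\sum_ig_0(\bar d_i,\bar f_i),\qquad1-R^{or}=\frac1pE\sum_ig_0(\tilde d_i,\tilde f_i).\tag{A.14}$$
Every summand lies in $[0,1]$.

Let $1/M\le\lambda\le1$. With $r=f/d$, the function $g_0-g_\lambda=d\lambda/\{r(r+\lambda)\}$ is convex in $(d,f)$, being the perspective of a convex function of $r$. At $(d_i,f_i)$ it is at most $\lambda/(r_i+\lambda)$, because $d_i\le r_i$. By Jensen's inequality and Lemma 3, replacing $g_0$ by $g_\lambda$ in either formula (A.14) costs at most
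$$\frac1p\sum_i\{\sqrt\lambda+P(r_i\le\sqrt\lambda)\}\le C\lambda^{1/4}.\tag{A.15}$$
Discarding irregular $\ell$ and indices with $\ell_i>M$ costs at most $C/M$. Write $E'$ for expectation restricted to regular $\ell$. For every $\lambda\ge1/M$,
$$g_\lambda(d,f)=\max_{0\le\alpha\le1/\lambda}\{2\alpha d-\alpha^2(f+\lambda d)\}\tag{A.16}$$
is $M^2$-Lipschitz in each argument.

Put $f_{(n)}=[f^\circ]_n+\theta[d]_n$. Lemmas 4 and 5 give
$$\frac1pE'\sum_{n,i}\pi_{ni}\big(|\bar d_i-[d]_n|+|\bar f_i-f_{(n)}|\big)\le CM^{-4}.\tag{A.17}$$
Let $\alpha_n$ maximize $2\alpha[d]_n-\alpha^2f_{(n)}$ over $[0,M]$, and let $a=\sum_n\alpha_n\pi_n$. This function depends on the data only through $\ell$, and it belongs to $\mathcal A_B$ with $B=M/\epsilon=M^{801}$. Since $a^2\le\sum_n\alpha_n^2\pi_n$,
$$\bar EL(a(S))\le1-\frac1p\sum_{n,i}\pi_{ni}(2\alpha_n\bar d_i-\alpha_n^2\bar f_i).$$
By (A.17), each bracket can be replaced by its maximum over $\alpha_n\in[0,M]$ at total expected cost $CM^{-2}$. That maximum is at least $g_{1/M}(\bar d_i,\bar f_i)$. Hence (A.14) and (A.15) give $E'L(a(S))\le R^*+CM^{-1/4}$. Theorem 1(ii) now yields
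$$E'L(\widehat\Omega)\le R^*+CM^{-1/4}+CM^{1602}N^{-1/480}\le R^*+CN^{-c}.$$

Finally, $\|\widehat\Omega\|\le1/\eta$ implies $L(\widehat\Omega)\le2+2N^3\hat\tau^{-2}$. Since $N\hat\tau$ is a convex combination of chi-square variables with $N$ degrees of freedom, $E\hat\tau^{-4}\le C$. By Cauchy–Schwarz, irregular $\ell$ contribute $O(N^{-7})$ to the risk. □

### A.5 Proofs of Theorem 3 and (4.1)

**Step 1: the null space.** For $k=1,2$, let $\Phi_k=N^{-1}\sum_{\ell_i=0}u_i^\top\Sigma^ku_i$. Then
$$0\le\epsilon\Theta_k(-\epsilon)-\Phi_k\le\frac1N\sum_{0<\ell_i\le\epsilon_0}u_i^\top\Sigma^ku_i+C\sqrt\epsilon\,\Gamma.$$
For these indices, Lemma 4 gives $\bar f_i\le2T\bar d_i+CM^{-4}$. By (A.10), the right side has $E'$-expectation $O(M^{-4})$.

By Proposition 1, $\epsilon\Theta_k(-\epsilon)$ is within $O(M^{-4})$, in $E'$-mean, of a function of $\ell$. Thus $E'|\Phi_k-\bar\Phi_k|\le CM^{-4}$. The pair $(\bar d_i,\bar f_i)$ is the same for all null indices. By (A.16), the null contributions to the two regularized sums in (A.14) differ by $O(M^{-2})$.

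**Step 2: a formula for the gap.** Let $\mathcal I=\{i:0<\ell_i\le M\}$ and $\beta_i=\bar f_i^\circ/\bar d_i+\lambda$. For regular $\ell$ and every $\ell_i\le M$, Lemma 4 gives
$$g_\lambda(\bar d_i,\bar f_i)=\frac{\bar d_i}{\beta_i+\theta}+O(M^{-2}).\tag{A.18}$$
For the oracle, $g_\lambda(d_i,f_i)=g_{\lambda+Q_i}(d_i,f_i^\circ)$. By Lemma 5 and (A.16), we may replace this by $g_{\lambda+Q_i}(\bar d_i,\bar f_i^\circ)=\bar d_i/(\beta_i+Q_i)$ at average cost $O(M^{-2})$.

Integrating the Laplace transform bound of Lemma 4 against $e^{-\beta_is}ds$ gives
$$\Big|\bar E\frac1{\beta_i+Q_i}-E_Z\frac1{\beta_i+Z}\Big|\le CM^{-5}\lambda^{-5/2}\le CM^{-2}.$$
Since $\sum_i\bar d_i=N$, we conclude that for all $\lambda\in[1/M,1]$,
$$R^*-R^{or}=\frac1pE'\sum_{i\in\mathcal I}\Delta_i+O(\lambda^{1/4}),\tag{A.19}$$
where
$$\Delta_i=\bar d_i\Big\{E_Z\frac1{\beta_i+Z}-\frac1{\beta_i+\theta}\Big\}=\bar d_i\,E_Z\frac{(Z-\theta)^2}{(\beta_i+Z)(\beta_i+\theta)^2}.$$

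**Step 3: the largest gap.** For regular $\ell$ and $\ell_i\le M$, (A.1) and Lemma 3 give $\bar f_i\le CM^2$. Also
$$\bar f_i^\circ\ge(\bar d_i^\circ)^2\ge\bar d_i^2-2\bar d_i\bar f_i/T.$$
Hence $\beta_i\ge\bar d_i$. If $\theta>0$, then $Z$ is a convex combination of the variables $\theta\zeta_k^2$, and convexity gives
$$0\le\Delta_i\le E\frac1{1+(\theta/\beta_i)\zeta^2}-\frac1{1+\theta/\beta_i}\le\Delta_*.$$
If $\theta=0$, then $\Delta_i=0$. Taking $\lambda=1/M$ in (A.19) proves
$$R^*-R^{or}\le\Delta_*\min(1,N/p)+CN^{-c}.\tag{A.20}$$

For the example of Section 4, the rescaled matrix is $\operatorname{diag}(stN,t,\dots,t)$ with $t=\{s+(p-1)/N\}^{-1}$. Here $J=\{1\}$ and $\theta=st$. For regular $\ell$ and $\ell_i\le M$, we have $\bar EU_{1i}^2\le\bar f_i/t_1^2=O(M^2/N^2)$. It follows that
$$\bar d_i=t+O(M^2/N),\qquad\beta_i=t+\lambda+O(M^2/N).$$
Also $|\mathcal I|=\min(p,N)-O(N/M)$. With $\lambda=1/M$, (A.18) and (A.19) give (4.1).

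The function $R^{or}$ is invariant under rotations of $\Sigma$. So (A.13) and (4.1), at a maximizing $s$, give the lower bound in part (iii). Theorem 2 and (A.20) give the upper bound.

**Step 4: the upper bound in (i).** Put $\nu=p^{-1}\sum_kt_k/(t_k+1)$, so that $\chi=\theta_1\nu$. For $\gamma=1$ we have $W_{kk}\le\min(t_k,\Gamma)$. Together with Jensen's inequality for the matrix inverse, this gives
$$y\nu\le E\Theta_1(-1)\le C\nu.\tag{A.21}$$
Since $\mathrm{Var}(Z)\le2\theta_1$, we have $\Delta_i\le2\theta_1\bar d_i\lambda^{-3}$. Use this bound when $\ell_i\le\lambda^{-1/4}$, and use $\Delta_i\le1$ otherwise. Then (A.19) and (A.21) give
$$R^*-R^{or}\le C\chi\lambda^{-13/4}+C\lambda^{1/4}.$$
Choose $\lambda=\max(\chi^{2/7},1/M)$.

**Step 5: the lower bound in (i).** Take $\lambda=1/M$. If $J$ is empty, then $\chi\le T/N$, and the bound follows from (A.19). Otherwise put $\rho_i=\beta_i+\theta$. By Jensen's inequality, replacing $Z$ by $E[Z\mid\zeta_1]=\theta+\theta_1(\zeta_1^2-1)$ can only decrease $\Delta_i$. Restricting its second expression to $|\zeta_1|\le1$ then gives $\Delta_i\ge c\theta_1^2\bar d_i\rho_i^{-3}$.

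Define
$$\mathcal M(x)=\frac1pE'\sum_{i\in\mathcal I}\frac{\bar d_i\,x_i}{1+\ell_i}.$$
By (A.1), $\mathcal M(\rho)\le C$. Since $S\preceq(\|X\|^2/N)\Sigma$, we have $\bar d_i\ge c\ell_i$ for regular $\ell$. Using Proposition 1, $\Theta_1(-1)\le1$ and (A.21),
$$\mathcal M(1)\ge cE\{1-b(-1)\}-C/M\ge c\nu-C/M.$$
Hölder's inequality gives $\mathcal M(1)^4\le\mathcal M(\rho^{-3})\mathcal M(\rho)^3$. Therefore
$$R^*-R^{or}\ge c\theta_1^2\nu^4-CM^{-1/4}\ge c\chi^4-CN^{-c}.$$
This completes part (i). Part (ii) follows from part (i), Theorem 2 and (A.13). □
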